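# The price of determinism in constrained statistical learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual methods for constrained statistical learning return a mixture of models. When the losses are not convex, as with error rates and fairness metrics, the mixture cannot be averaged and predictions must be drawn at random. This paper determines how much data it takes to do without this randomization. For $m$ constraints, a class of VC dimension $d$, and accuracy $\epsilon$, randomized classifiers can be learned from $\tilde O((d+m)/\epsilon^2)$ labels. We prove that deterministic classifiers require $\Theta(dm/\epsilon^2)$, even if they may lie outside the class and computation is unlimited. We also locate the transition between these rates. If no input has probability larger than $\alpha$, the worst-case duality gap is of order $G=\min\{1,\alpha\sqrt m,\sqrt{\alpha\ln(e+\alpha m)}\}$. When $\epsilon$ exceeds a large multiple of $G$, a deterministic classifier can be learned at the randomized rate. When $\epsilon$ is below a small multiple of $G$, the full $dm/\epsilon^2$ labels are needed. We give corresponding bounds for fixed input distributions and for arbitrary hypothesis classes.

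## 1. Introduction

Learning systems are routinely asked to meet requirements besides accuracy. Chamon, Paternain, Calvo-Fullana, and Ribeiro [1] proposed to write these requirements as constraints on expected losses and to learn by solving an empirical dual problem. Their thesis, developed in [2, 3], is that constrained learning costs little more than ordinary learning.

A persistent obstacle is that the dual problem yields a mixture of predictors rather than one predictor. Convex losses allow the mixture to be averaged. Otherwise, the usual guarantees require drawing a model at random for each prediction [3, 4, 5], so that identical inputs may receive different decisions. Randomization is known to be unnecessary under strong convexity and rich parameterizations [6], but remains a difficulty for non-convex losses even with universal classes [7]. If one may leave the hypothesis class, it can be removed for non-atomic inputs [8], and approximately removed by hashing when the atoms are small [9].

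This issue has a statistical side. Different requirements typically need different data, and the theory in [2, 3] draws a separate sample for each. Estimating $m$ constraints uniformly over a class of VC dimension $d$ then takes about $dm/\epsilon^2$ labels. Work on multi-distribution learning [10, 11, 12] shows that $\tilde O((d+m)/\epsilon^2)$ labels suffice for randomized classifiers. This is the thesis of [1] in a strong form, since the complexity of the class is paid for only once.

Much less is known without randomization. Zhang et al. [11] proved that $\Omega(dm/\epsilon^2)$ samples may be needed if the output must belong to the class. Larsen, Montasser, and Zhivotovskiy [13] allowed arbitrary deterministic classifiers. They showed, by a reduction from discrepancy minimization, that finding one is computationally hard, and they derandomized the case in which all labels share one conditional distribution. To our knowledge, the sample complexity of general deterministic classifiers has remained open.

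In this work, we show that it is $\Theta(dm/\epsilon^2)$, so that randomized prediction is statistically necessary for the better rate. Our main result (Theorem 1) also identifies when this happens. At accuracies coarser than the worst-case duality gap, determinism costs at most logarithmic factors. At finer accuracies, no method improves on labeling every example for every requirement.

The argument has two parts. We first bound the *rounding gap*, the error incurred in turning a mixture into one function, and show that the bound can be attained from a number of samples independent of the class (Section 3). We then show that, beyond this accuracy, constraints can force a deterministic predictor to commit to one of about $m$ alternatives, each as hard to examine as a full learning problem (Section 4). Section 5 combines the two and Section 6 works through an example.

## 2. Constrained learning with deterministic predictors

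Let $\mathcal D$ be an unknown distribution of $(x,y_0,\dots,y_m)$, where $x$ lies in a Euclidean space and $y_i$ is the label used by the $i$-th loss. Write $R_i(\phi)=\mathbb E[\ell_i(\phi(x),y_i)]$. Given a hypothesis class $\mathcal H$ and specifications $c_i\in[0,1]$, consider

$$
P^\star=\inf_{h\in\mathcal H}\ R_0(h)\quad\text{subject to}\quad R_i(h)\le c_i,\quad i=1,\dots,m. \tag{P-CSL}
$$

The learner knows $\mathcal H$ and the $c_i$. It obtains one *sample* by naming an index $i$ and receiving $(x,y_i)$ from a fresh draw of $\mathcal D$. Indices may be chosen adaptively. We thus count labels, and an example annotated for all losses costs $m+1$. All losses share the same input distribution, so our lower bounds also hold in the more general models of [2, 3, 10].

**Definition 1.** A *deterministic predictor* is any measurable function $\phi$, not necessarily in $\mathcal H$. A *randomized predictor* is a finitely supported distribution $q$ over such functions, with $R_i(q)=\mathbb E_{\phi\sim q}R_i(\phi)$. Either is an *$\epsilon$-solution* if $R_0\le P^\star+\epsilon$ and $R_i\le c_i+\epsilon$ for $i\ge1$.

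The *deterministic sample complexity* of a family of problems is the least $T$ such that some learner, drawing at most $T$ samples, returns a deterministic $\epsilon$-solution with probability $2/3$ on every feasible problem in the family. The learner itself may toss coins.

The Lagrangian is linear in the risks, so the dual problem does not distinguish deterministic predictors from their mixtures. We therefore measure the duality gap of the functional problem by

$$
\Gamma=\sup_q\ \inf_\phi\ \max_{0\le i\le m}\ \big[R_i(\phi)-R_i(q)\big].
$$

This is the amount by which the objective and constraints must be relaxed for a function to match any mixture. It involves neither multipliers nor strict feasibility.

We use the following assumptions.

**A.1** The losses are measurable and $[0,1]$-valued.

**A.2** $\Pr[x=z]\le\alpha$ for every $z$.

**A.3** Predictions and labels lie in $\{\pm1\}$, each $\ell_i$ is the 0-1 loss, and $\mathcal H$ has VC dimension at most $d$.

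Taking $\alpha=1$ imposes no restriction, while $\alpha=0$ is the non-atomic case. A.3 captures rate constraints: any $[0,1]$-valued loss of a binary prediction equals, up to a term independent of the prediction, the expected 0-1 loss against a suitable random label.

Throughout, $c$, $C$, and $m_0$ denote positive universal constants whose values may change, and $\tilde O$ hides powers of $\log(dm/\epsilon\delta)$, where $\delta$ is the failure probability. We write

$$
g(a)=\min\Big\{a\sqrt m,\ \sqrt{a\ln(e+am)}\Big\},\qquad G(m,\alpha)=\min\{1,g(\alpha)\}.
$$

## 3. The rounding gap

We start by converting a given mixture into one function. This step applies to arbitrary predictions and bounded losses.

**Proposition 1.** *Under A.1 and A.2, there is an algorithm that, given a randomized predictor $q$ and $\epsilon,\delta\in(0,1/2)$, draws $\tilde O(m/\epsilon^2)$ samples and returns a deterministic $\phi$ such that, with probability $1-\delta$,*

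$$
\max_{0\le i\le m}|R_i(\phi)-R_i(q)|\le C\,G(m,\alpha)+\epsilon .
$$

*The sample size does not depend on any hypothesis class. The algorithm does not need to know $\alpha$ and runs in polynomial time, given the ability to sample from $q$ and evaluate losses.*

*Proof.* See Appendix A. ∎

The output divides the inputs into $O(\log(2m)/\epsilon^2)$ cells and uses one model from the support of $q$ on each. For comparison, the Shapley–Folkman argument [14] gives a gap of order $m\alpha$, and assigning inputs to models independently at random, in the spirit of [9], gives $\sqrt{\alpha\log m}$.

That a rounding with error $O(G)$ exists follows from classical discrepancy theory [15, 16]; see also [17]. The difficulty is that the matrix to be balanced is unknown, and balancing an estimate could overfit. We avoid this by using the random walk of Lovett and Meka [18], whose output is subgaussian in every direction, including that of the estimation error. It then suffices to estimate each row in Euclidean norm, at a cost independent of its length.

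## 4. The cost of a deterministic choice

We next show that Proposition 1 marks a true boundary. The key is a small system of linear inequalities whose approximate solutions in the hypercube form many separate clusters. Let $\operatorname{dist}$ denote Hamming distance.

**Proposition 2.** *There is a constant $K_0\ge e$ with the following property. Let $n$ be a positive multiple of $\lceil\ln K\rceil$ with $K_0n\le K$, and let $N=8n$. There exist points $v_1,\dots,v_M\in\{\pm1\}^N$, with $K/2\le M\le K$, and at most $K$ inequalities $\langle w,u\rangle\le\theta$, with $w\in[-1,1]^N$ and $|\theta|\le N$, such that*

1. *the $v_j$ satisfy all the inequalities and have pairwise distances at least $N/32$;*
2. *every $u\in\{\pm1\}^N$ at distance more than $N/100$ from all the $v_j$ violates some inequality by at least $\mu=c\sqrt{n\ln(K/n)}$, where $\mu\le N$.*

*Proof.* See Appendix B. ∎

The margin $\mu$ has the order of Spencer's discrepancy bound [15]. Contrasts between zero and near-maximal discrepancy were used in [13, 19] to prove computational hardness. Here, the coordinates of $u$ are the decisions taken on $N$ atoms, and the inequalities force a deterministic classifier to pick a cluster.

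We attach one further constraint to each cluster, which is waived unless that cluster is picked. Only one of these constraints can be met without its waiver, and finding it requires examining them one by one. Searching for one hidden hypothesis across many distributions is also the idea behind the lower bound of [11]. Proposition 2 makes the search unavoidable for every deterministic function.

**Proposition 3.** *Let $m\ge m_0$, $d\ge2\log_2m$, and $0<\epsilon\le c\,G(m,\alpha)$. There is a class $\mathcal H$ for which problems satisfying A.2 and A.3 have deterministic sample complexity at least $c\,dm/\epsilon^2$. This holds even if the distribution of $x$ is known.*

*Proof.* See Appendix C. ∎

The same construction determines the duality gap.

**Corollary 1.** *The supremum of $\Gamma$ over problems satisfying A.1 and A.2 is $\Theta(G(m,\alpha))$.*

*Proof.* See Appendix C. ∎

## 5. The price of determinism

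Propositions 1 and 3, together with the randomized learner of [11], give the main result.

**Theorem 1.** *Assume A.2 and A.3.*

1. *If $\epsilon\ge C\,G(m,\alpha)$, then for every $\mathcal H$ a deterministic $\epsilon$-solution of any feasible (P-CSL) can be learned with probability $1-\delta$ from*
$$\tilde O\big((d+m)/\epsilon^2\big)$$
*samples. The learner accesses $\mathcal H$ only through unconstrained weighted empirical risk minimization.*
2. *If $\epsilon\le c\,G(m,\alpha)$, $m\ge m_0$, and $d\ge2\log_2m$, then the deterministic sample complexity, in the worst case over $\mathcal H$, is*
$$\Theta\big(dm/\epsilon^2\big).$$

*Proof.* See Appendix D. ∎

The duality gap therefore governs the amount of data needed. Changing $\epsilon$ by a constant factor near $G$ changes the sample complexity by a factor of $\min\{d,m\}$, up to logarithms. The atoms responsible can be very small: for $m\ge\epsilon^{-3}$, the transition occurs at $\alpha\asymp\epsilon^2/\log m$.

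Theorem 1 also settles the corresponding question for multi-distribution learning. There, one samples adaptively from $m$ distributions and seeks a classifier whose largest error is within $\epsilon$ of the best in $\mathcal H$.

**Corollary 2.** *For $m\ge m_0$, $d\ge2\log_2m$, and $\epsilon\le c$, agnostic multi-distribution learning with arbitrary deterministic classifiers has worst-case sample complexity $\Theta(dm/\epsilon^2)$.*

*Proof.* See Appendix D. ∎

Part 2 of Theorem 1 takes the worst case over input distributions and over classes. We now fix each in turn. Let $p_1\ge p_2\ge\cdots$ be the masses of the atoms of $x$, padded with zeros, and define the number of heavy atoms at scale $t$ as

$$
r(t)=\min\Big\{r\ge0:\ \sum_{j=r+1}^{r+m}p_j^2\le t^2\Big\}.
$$

**Theorem 2.** *Fix any known distribution of $x$ with $\sum_jp_j\le1/2$. Let $m\ge m_0$, $d\ge2\log_2m$, $\epsilon\le c$, and $\Lambda=C\log^2m$. Under A.3, the deterministic sample complexity $S$, in the worst case over $\mathcal H$, satisfies*

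$$
\frac{c\,d}{\epsilon^2}\,\min\big\{m,2^{r(\Lambda\epsilon)}\big\}\ \le\ S\ \le\ \tilde O\Big(\frac{d+m}{\epsilon^2}\Big)\min\big\{m,2^{r(\epsilon/\Lambda)}\big\}.
$$

*Proof.* See Appendix E. ∎

Thus, up to logarithmic factors in the sample size and the scale, each heavy atom doubles the cost of learning when $d\ge m$, until the factor reaches $m$. Finally, the lower bound applies to linear classifiers, neural networks, and all other classes.

**Theorem 3.** *Let $\mathcal H$ be any class of VC dimension $d\ge C\log^2m$, let $m\ge m_0$, and let $\epsilon\le c/(\log m\log d)$. Under A.3, its deterministic sample complexity is at least $c\,dm/(\epsilon^2\log d)$ and at most $C\,dm/\epsilon^2$.*

*Proof.* See Appendix F. ∎

## 6. Example

Suppose that $r\ge4$ applicant profiles each occur with probability at least $3\epsilon$, and that at least half of the population is non-atomic. Let $u\in\{\pm1\}^r$ collect the decisions taken on these profiles. Impose $m=2^r$ requirements, one for each $v\in\{\pm1\}^r$, which after rescaling read

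$$
\operatorname{dist}(u,v)+\operatorname{corr}_v(\phi)\ge1 .
$$

Here $\operatorname{corr}_v(\phi)$ measures the agreement of $\phi$ with the $v$-th label on the non-atomic part. That label is pure noise, except for one unknown $v^\star$, for which it is weakly correlated with a member of $\mathcal H$. Lemma 3 gives the exact scaling.

A classifier that flips coins on the $r$ profiles has expected distance $r/2$ from every $v$. It meets all requirements without any data. A deterministic classifier, however, has distance zero from some $v$, and can meet that requirement only if $v=v^\star$. Deciding whether one label is pure noise takes of order $d/\epsilon^2$ samples, so finding $v^\star$ takes of order $2^rd/\epsilon^2$. Proposition 2 reproduces this effect with atoms far too light to matter individually.

## 7. Conclusion

We have determined the statistical cost of removing randomization from constrained learning. When the target accuracy is coarser than the worst-case duality gap, a mixture can be rounded from few samples, and the complexity of the class is paid for once. When it is finer, deterministic prediction can require paying for it once per constraint. The behavior within the constant-factor window between these regimes, and the logarithmic factors in Theorems 1–3, remain open.

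## Appendix A. Proof of Proposition 1

The function $g$ is increasing, with $g(ta)\le\sqrt t\,g(a)$ for $t\le1$ and $g(ta)\le t\,g(a)$ for $t\ge1$.

We use the partial coloring lemma of [18]. Let $a_0,\dots,a_m\in\mathbb R^k$ and $u\in[-1,1]^k$, let $\zeta>0$ be small, and let $t\ge0$ satisfy $(m+1)e^{-t^2/16}\le k/16$. A randomized algorithm, polynomial in $m$, $k$, and $1/\zeta$, returns with probability at least $0.1$ a point $u'\in[-1,1]^k$ such that

- $|\langle a_i,u'-u\rangle|\le t\|a_i\|_2$ for all $i$, and
- $|u'_j|\ge1-\zeta$ for at least $k/2$ indices $j$.

The algorithm is a walk $u'-u=\gamma\sum_{l\le L}U_l$ with $\gamma^2L=O(1)$, where, given the past, $U_l$ is a standard Gaussian vector on a subspace. Hence, for any fixed $z$, the variable $\langle z,u'-u\rangle$ is subgaussian with variance proxy $O(\|z\|_2^2)$.

**Lemma 1.** *Let $w_1,\dots,w_n>0$ have maximum $a$ and sum at most $3$. Let $\hat A$ be an $(m+1)\times n$ matrix with $|\hat A_{ij}|\le w_j$. From $\hat A$ and $w$, one can compute in polynomial time a random $\sigma\in\{\pm1\}^n$ such that, for each fixed matrix $A$ and $\delta\le1/2$, with probability $1-\delta$,*

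$$
\|A\sigma\|_\infty\le Cg(a)+C\log^3(mn/\delta)\max_i\|A_i-\hat A_i\|_2 .
$$

*Proof.* Raise all weights below $a/n$ to $a/n$, which keeps their sum at most $6$. Group the columns according to the interval $(b/2,b]$, $b=2^{-l}a$, containing their weight. There are $O(\log 2n)$ groups, and the group of scale $b$ has at most $12/b$ columns.

Process each group separately, starting from $u=0$. Freeze a coordinate once $|u_j|\ge1-\zeta$, where $\zeta=1/(100n)$. When $k$ coordinates remain, apply the partial coloring lemma to the corresponding parts of the rows of $\hat A$, with

$$t=4\sqrt{\max\{0,\ln(16(m+1)/k)\}}.$$

Repeat until it succeeds, which can be checked, and call this a phase. A phase changes each $\langle\hat A_i,u\rangle$ by at most $tb\sqrt k$ and at least halves $k$.

Only phases with $k\le k_0=\min\{12/b,16(m+1)\}$ contribute. Since $k\ln(e+16(m+1)/k)$ increases with $k$, their total is at most

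$$
4b\sum_{j\ge0}\sqrt{2^{-j}k_0\ln\big(e+16(m+1)2^j/k_0\big)}\le Cb\sqrt{k_0\ln(e+m/k_0)}\le Cg(b).
$$

Summing $g(2^{-l}a)\le2^{-l/2}g(a)$ over the groups gives $\|\hat Au\|_\infty\le Cg(a)$.

Let $Z=A-\hat A$. There are $O(\log^22n)$ phases. With probability $1-\delta/2$, each succeeds within $O(\log(n/\delta))$ attempts. By the subgaussian bound and a union bound, with probability $1-\delta/2$ each of these attempts changes each $\langle Z_i,u\rangle$ by at most $C\|Z_i\|_2\sqrt{\log(mn/\delta)}$. Summing over phases bounds $\|Zu\|_\infty$ by the second term of the claim.

Finally, take $\sigma=\operatorname{sign}(u)$. This changes $\langle\hat A_i,u\rangle$ by at most $a\le Cg(a)$ and $\langle Z_i,u\rangle$ by at most $\|Z_i\|_2$. ∎

We now prove the proposition, dividing the failure probability among the steps below.

*Cells.* Let $\tau\asymp\epsilon^2/\ln(e+m)$, with a small enough constant and $1/\tau$ an integer. Order the inputs lexicographically. Intervals in this order have VC dimension at most $2$. By the relative VC inequalities [21, Theorem 5.1], the empirical measure $\hat P$ of $O(\tau^{-1}\log(1/\tau\delta))$ inputs and their true distribution $P$ satisfy

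$$
P(I)\le2\hat P(I)+\tau,\qquad \hat P(I)\le2P(I)+\tau\qquad\text{for all intervals }I .
$$

Cut at the empirical quantiles of levels $\tau,2\tau,\dots,1$. The cells are the cut points and the open intervals they delimit. There are at most $3/\tau$ cells, and each open interval has $\hat P(I)\le\tau$. Hence $w_I=2\hat P(I)+\tau$ satisfies

$$
P(I)\le w_I\le4\alpha+3\tau,\qquad\sum_Iw_I\le5 .
$$

*Halving.* Draw $s=O(\log(m/\delta)/\epsilon^2)$ predictors from $q$, with $s$ a power of two. By Hoeffding's inequality, their average risks are within $\epsilon/3$ of those of $q$. We halve the list until one predictor remains.

Given the current list $\phi_1,\dots,\phi_{s'}$, define a matrix with one column for each $k\le s'/2$ and each cell $I$:

$$
A_{i,(k,I)}=\frac1{s'}\,\mathbb E\Big[\big(\ell_i(\phi_{2k}(x),y_i)-\ell_i(\phi_{2k-1}(x),y_i)\big)\mathbf 1\{x\in I\}\Big].
$$

For signs $\sigma$, let $\psi_k$ equal $\phi_{2k}$ on the cells with $\sigma_{(k,I)}=1$ and $\phi_{2k-1}$ on the others. Then

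$$
\frac2{s'}\sum_{k\le s'/2}R_i(\psi_k)=\frac1{s'}\sum_{k\le s'}R_i(\phi_k)+(A\sigma)_i .
$$

Row $A_i$ is the mean of a random vector of Euclidean norm at most $1/2$, because $x$ lies in only one cell. By McDiarmid's inequality, its empirical mean $\hat A_i$ over $n_1$ fresh samples has error $O(\sqrt{\log(ms/\delta)/n_1})$ in that norm. Clip each entry to $[-w_I/s',w_I/s']$, which cannot increase the error.

Apply Lemma 1 with weights $w_I/s'$, whose sum is at most $5/2$. For a suitable $n_1=\tilde O(1/\epsilon^2)$,

$$
\|A\sigma\|_\infty\le\frac{C}{\sqrt{s'}}\big(g(\alpha)+g(\tau)\big)+\frac{\epsilon}{3\log_2s}.
$$

Sum over $s'=s,s/2,\dots,2$ and use $g(\tau)\le\sqrt{\tau\ln(e+m)}$. The total error is at most $Cg(\alpha)+\epsilon$. Since risks lie in $[0,1]$, we may replace $g(\alpha)$ by $G(m,\alpha)$. ∎

## Appendix B. Proof of Proposition 2

We first work in $\{\pm1\}^n$ and then take a product of eight copies. Let $b=\lceil\ln K\rceil$ and $\gamma=1/300$. Split the $n$ coordinates into $b$ equal blocks, and call a sign vector *flat* if it is constant on each block.

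*Forcing $u$ to be nearly flat.* Let $\bar u$ replace each coordinate of $u$ by its block average. For uniform $\xi\in\{\pm1\}^n$, set $w=(\xi-\bar\xi)/2\in[-1,1]^n$. Then $\langle w,u\rangle=\langle\xi,u-\bar u\rangle/2$, which vanishes for flat $u$.

Suppose $u$ is at distance more than $\gamma n$ from every flat vector. Then $k>\gamma n$ coordinates have $u_j\bar u_j\le0$, and hence $|u_j-\bar u_j|\ge1$. Let $S_k$ be a sum of $k$ independent signs. The contraction principle [22, Theorem 4.4] and the standard binomial lower tail bound give

$$
\Pr\big[\langle\xi,u-\bar u\rangle\ge t\sqrt k\big]\ge\tfrac12\Pr\big[S_k\ge t\sqrt k\big]\ge c_1e^{-C_1t^2},\qquad0<t\le\sqrt k,
$$

for universal $c_1,C_1$. Take $t^2=\min\{\gamma,1/(2C_1)\}\ln(K/n)$, which is admissible since $\ln K\le n$. Then $\langle w,u\rangle\ge c\sqrt{n\ln(K/n)}$ with probability at least $\pi=c_1\sqrt{n/K}$.

Draw $\lceil n/\pi\rceil=O(\sqrt{nK})$ independent vectors $w$. A given $u$ escapes all of them with probability at most $e^{-n}$, and there are at most $2^n$ such $u$. Hence some draw catches them all. Impose $\langle w,u\rangle\le0$ for these vectors.

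*Forcing $u$ near a codeword.* By Hoeffding's inequality, a ball of radius $b/4$ contains at most a fraction $e^{-b/8}$ of $\{\pm1\}^b$. Greedy selection therefore gives $\lfloor K^{1/8}\rfloor$ flat vectors with pairwise distances at least $n/4$. Call them codewords.

For each flat $z$ at distance more than $2\gamma n$ from every codeword, impose $\langle z,u\rangle\le(1-4\gamma)n$. This adds at most $2^b\le2K^{\ln2}$ inequalities. The codewords satisfy all inequalities imposed so far.

Let $u$ be at distance more than $3\gamma n=n/100$ from every codeword. If no flat vector is within $\gamma n$ of $u$, it violates an inequality of the first kind by $c\sqrt{n\ln(K/n)}$. Otherwise, it is within $\gamma n$ of a flat $z$, which must be more than $2\gamma n$ from every codeword. It then violates the inequality of $z$ by at least $2\gamma n\ge2\gamma\sqrt{n\ln(K/n)}$.

*Product.* Impose this system on each of eight disjoint sets of $n$ coordinates, and let the $v_j$ be all concatenations of eight codewords. For $K_0$ large, there are $O(\sqrt{nK}+K^{\ln2})\le K$ inequalities and $M=\lfloor K^{1/8}\rfloor^8\ge K/2$ points. Their pairwise distances are at least $n/4=N/32$. A vector at distance more than $N/100$ from all of them has a part at distance more than $n/100$ from every codeword, which gives the second claim. ∎

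## Appendix C. Proofs of Proposition 3 and Corollary 1

Under A.3, we specify a problem by the distribution $P$ of $x$ and the functions $\eta_i(x)=\mathbb E[y_i\mid x]\in[-1,1]$. Then $R_i(\phi)=(1-\mathbb E[\phi\eta_i])/2$. Any requirement $\mathbb E[\phi\eta_i]\ge b_i$ with $|b_i|\le1$ is thus a valid constraint, and an $\epsilon$-solution meets it up to $2\epsilon$. We take $\eta_0=0$ and fill unused indices with vacuous constraints.

View the samples for each index as a stream drawn in advance.

**Lemma 2.** *Consider experiments $0,1,\dots,M$, each with independent streams. Suppose experiment $j\ge1$ differs from experiment $0$ only in stream $j$, and that the two laws of its first $T_0$ entries are within total variation $\kappa$. Any algorithm that draws at most $T$ samples and outputs $\hat\jmath$ satisfies*

$$
\frac1M\sum_{j=1}^M\Pr\nolimits_j[\hat\jmath=j]\le\kappa+\frac1M+\frac{T}{M(T_0+1)} .
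$$

*Proof.* Let $E_j$ be the event that the algorithm outputs $j$ or requests more than $T_0$ entries of stream $j$. It is determined by the first $T_0$ entries of that stream, the other streams, and the algorithm's coins. Hence $\Pr_j[\hat\jmath=j]\le\Pr_0[E_j]+\kappa$. In any run, at most $1+T/(T_0+1)$ of the events $E_j$ occur. ∎

**Lemma 3.** *Let $m\ge m_0$, $d\ge2\log_2m$, and $\epsilon\le1/10$. Let $P$ have non-atomic mass $\beta\ge1/2$ and $N$ designated atoms of mass at least $a$. Let $v_1,\dots,v_M\in\{\pm1\}^N$, with $15\le M\le m$, have pairwise distances at least $\Delta\ge3\epsilon/a$. Suppose they satisfy a system of at most $m-M$ inequalities, of the form in Proposition 2, that every $u$ at distance more than $\Delta/3$ from all $v_j$ violates by more than $2\epsilon/a$. Then some class of VC dimension at most $d$ has deterministic sample complexity at least $c\,dM/\epsilon^2$ under $P$.*

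*Proof.* Let $k=\lfloor d/2\rfloor\ge8$. Split the non-atomic part into $2^k$ sets of equal mass containing no atoms. Use the rows of a Hadamard matrix to define functions $\chi_1,\dots,\chi_{2^k}$ that equal $\pm1$ on these sets and zero elsewhere, so that $\mathbb E[\chi_s\chi_{s'}]=\beta\,\mathbf 1\{s=s'\}$.

Let $h_{j,s}$ equal $v_j$ on the designated atoms, $\chi_s$ on the $2^k$ sets, and $1$ elsewhere. These functions form a class of size $M2^k\le2^d$, and hence of VC dimension at most $d$. For any classifier $\phi$, let $u$ denote its restriction to the designated atoms.

*The constraints.* For each inequality $\langle w,u\rangle\le\theta$, let $\eta(z)=-aw_z/P(z)$ on the designated atoms and zero elsewhere, and require $\mathbb E[\phi\eta]\ge-a\theta$. Every $\epsilon$-solution then has $\operatorname{dist}(u,v_j)\le\Delta/3$ for some $j$, which is unique.

Set $B=5\epsilon$ and fix hidden indices $j^\star,s^\star$. For each $j\le M$, let

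$$
\eta_j(z)=-\frac{B\,v_j(z)}{2\Delta P(z)}\ \text{ on the designated atoms},\qquad
\eta_j=\frac B\beta\,\mathbf 1\{j=j^\star\}\,\chi_{s^\star}\ \text{ elsewhere}.
$$

These functions are bounded by $1$, and $BN/(2\Delta)\le aN\le1/2$. Require $\mathbb E[\phi\eta_j]\ge B-BN/(2\Delta)$, that is,

$$
B\left(\frac{\operatorname{dist}(u,v_j)}{\Delta}+\mathbf 1\{j=j^\star\}\frac{\mathbb E[\phi\chi_{s^\star}]}{\beta}\right)\ge B. \tag{1}
$$

The specifications do not depend on the hidden indices, and $h_{j^\star,s^\star}$ satisfies every constraint. If $\operatorname{dist}(u,v_j)\le\Delta/3$ with $j\ne j^\star$, then (1) fails by at least $2B/3>2\epsilon$. Hence every deterministic $\epsilon$-solution reveals $j^\star$.

*The information bound.* In experiment $j$, let $j^\star=j$ and draw $s^\star$ uniformly. In experiment $0$, omit the term $\chi_{s^\star}$. Given $s^\star=s$, one sample from stream $j$ has likelihood ratio $1+(B/\beta)y\chi_s(x)$ with respect to experiment $0$. By orthogonality, the chi-square divergence for $T_0=\lfloor k/(8B^2)\rfloor$ samples is

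$$
2^{-k}\big((1+B^2/\beta)^{T_0}-1\big)\le2^{-k}e^{k/4}\le1/25 .
$$

The total variation is therefore at most $1/10$. With success probability $2/3$ and $M\ge15$, Lemma 2 gives $T\ge M(T_0+1)/2\ge Mk/(400\epsilon^2)$. ∎

*Proof of Proposition 3.* Apply Proposition 2 with $K=\lfloor m/2\rfloor$ and put $\Delta=N/32$. Since $\mu\le N$, the hypotheses of Lemma 3 hold, with $M\ge m/5$, whenever the non-atomic mass is at least $1/2$ and

$$
\text{there are }N\text{ atoms of mass at least }a,\text{ with }a\mu\ge100\epsilon. \tag{2}
$$

Let $b=\lceil\ln K\rceil$ and $n^\star=\max\{b,\min\{1/\alpha,K/K_0\}\}$. Let $n$ be the largest multiple of $b$ not exceeding $n^\star$. For $m\ge m_0$, we have $n^\star/2\le n\le K/K_0$. Give each of $N=8n$ atoms mass $a=\min\{\alpha,1/(2N)\}$ and make the rest of $P$ non-atomic. There are three cases.

- If $1/\alpha\ge K/K_0$, then $a\ge\alpha/16$ and $n\ge cm$, so $a\mu\ge c\alpha\sqrt m$.
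- If $b\le1/\alpha<K/K_0$, then $a\ge\alpha/16$ and $1/(2\alpha)\le n\le1/\alpha$, so $a\mu\ge c\sqrt{\alpha\ln(e+\alpha m)}$.
- If $1/\alpha<b$, then $n=b$, $a=1/(16b)$, and $\mu\ge cb$, so $a\mu\ge c$.

In all cases $a\mu\ge c\,G(m,\alpha)$. Thus (2) holds when $\epsilon$ is a small enough multiple of $G$. ∎

*Proof of Corollary 1.* Letting $\epsilon\to0$ in Proposition 1 gives the upper bound.

For the lower bound, assume $\alpha>0$. If $m\ge m_0$, take experiment $0$ above with $\epsilon=cG$. Every deterministic classifier violates some constraint by more than $\epsilon$. The uniform mixture of $h_{1,1},\dots,h_{M,1}$ satisfies the inequalities and misses (1) by at most $B/M$, so its risks are at most $c_i+\epsilon/2$. Hence $\Gamma\ge\epsilon/2$.

If $m<m_0$, take one atom of mass $\alpha$ with $\eta_0=1$ and $\eta_1=-1$, and let all other label means vanish. The uniform mixture of the two constant classifiers gives $\Gamma\ge\alpha/2\ge cG$. ∎

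## Appendix D. Proofs of Theorem 1 and Corollary 2

We use [11, Theorem 1]. Given $m+1$ labeled distributions and a class of VC dimension $d$, it finds from $\tilde O((d+m)/\epsilon^2)$ samples, with probability $1-\delta$, a finite mixture of hypotheses whose largest error is within $\epsilon$ of the best in the class. It accesses the class only through weighted empirical risk minimization.

To incorporate specifications, add an input $x^\circ$ on which every hypothesis predicts $1$. Let $\mathcal D_i'$ return $(x,y_i)$ with probability $1/3$. Otherwise, let it return $x^\circ$ with a label that equals $-1$ with probability $(1-c_i)/2$. Every classifier satisfies

$$
\operatorname{err}_{\mathcal D_i'}(\phi)\ge\tfrac13\big(1+R_i(\phi)-c_i\big),\quad\text{with equality if }\phi(x^\circ)=1. \tag{3}
$$

*Part 1.* Let $\epsilon'=\epsilon/12$. To test a value $c_0\in[0,1]$ for the objective, run the learner of [11] on $\mathcal D_0',\dots,\mathcal D_m'$ with accuracy $\epsilon'/3$. Estimate the risks of its output $q$ to within $\epsilon'$ from $\tilde O(m/\epsilon^2)$ fresh samples. Accept if every estimate is at most $c_i+2\epsilon'$.

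With high probability, (3) implies that any tested $c_0\ge P^\star$ is accepted, and any accepted $q$ has $R_i(q)\le c_i+3\epsilon'$ for all $i\ge0$. Bisection finds an accepted $c_0\le P^\star+\epsilon'$ in $O(\log(1/\epsilon))$ tests. This gives a randomized $\epsilon/3$-solution. Proposition 1, with accuracy $\epsilon/3$, turns it into a deterministic $\epsilon$-solution when $\epsilon\ge CG$.

*Part 2.* The lower bound is Proposition 3. For the upper bound, $O((d+\log m)/\epsilon^2)$ samples per index estimate all risks to within $\epsilon/2$, uniformly over $\mathcal H$. Minimizing the empirical objective subject to empirical constraints relaxed by $\epsilon/2$ then gives an $\epsilon$-solution in $\mathcal H$. ∎

*Corollary 2.* Take the problems of Proposition 3 with $\alpha=1$, so that $G=1$. Their objective is constant. By (3), the best largest error on $\mathcal D_1',\dots,\mathcal D_m'$ is at most $1/3$, and any classifier within $\epsilon/3$ of it is an $\epsilon$-solution. This transfers the lower bound. Uniform convergence again gives the upper bound. ∎

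## Appendix E. Proof of Theorem 2

*Upper bound.* Let $r=r(\epsilon/\Lambda)$. If $2^r>m$, use uniform convergence. Otherwise, split $\mathcal H$ according to its values on the $r$ heaviest atoms. Run each test of Appendix D on every nonempty part, and accept if any run is accepted. This yields a randomized $\epsilon/3$-solution whose members all agree on those atoms, from $2^r\,\tilde O((d+m)/\epsilon^2)$ samples.

Round it as in Appendix A with $\tau\asymp(\epsilon/\Lambda)^2$, adding the $r$ atoms as cut points. Their columns vanish and can be dropped. Since $P$ is known, clip using $w_I=P(I)$.

Any $16(m+1)$ remaining columns involve at most $32m$ cells. The squared masses of the single-point cells among them sum to at most $32(\epsilon/\Lambda)^2$. Those of the open intervals sum to at most $3\tau$. Hence each row of $\hat A$, restricted to these columns, has norm at most $C\epsilon/(\Lambda\sqrt{s'})$.

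Run the phases of Lemma 1 on all columns together, without grouping. Only $O(\log m)$ phases have $t>0$. Each involves at most $16(m+1)$ columns and has $t=O(\sqrt{\log m})$. Summed over the halving steps, the discrepancy of $\hat A$ is $O(\epsilon\log^{3/2}m/\Lambda)\le\epsilon/3$. The subsampling and estimation errors are bounded as before, and total at most $\epsilon/3$ with $\tilde O(m/\epsilon^2)$ samples.

*Lower bound.* Let $r=r(\Lambda\epsilon)$. If $r\le3$, the claim is the classical $\Omega(d/\epsilon^2)$ bound for unconstrained learning, applied to classifiers that are constant on $d$ sets of equal non-atomic mass. Assume $r\ge4$.

If $p_r\ge3\epsilon$, designate the $N=\min\{r,\lfloor\log_2m\rfloor\}$ heaviest atoms. Apply Lemma 3 with all $M=2^N$ sign vectors, $\Delta=1$, and no inequalities. Here $M\ge\frac12\min\{m,2^r\}$.

If $p_r<3\epsilon$, the minimality of $r$ gives $\sum_{k=1}^mp_{r+k-1}^2>\Lambda^2\epsilon^2$. Comparing with the harmonic series, some $k\le m$ satisfies

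$$
a\sqrt k\ge\Lambda\epsilon/\sqrt{1+\ln m},\qquad a=p_{r+k-1}.
$$

Since $a<3\epsilon$, this forces $k\ge\Lambda^2/(9(1+\ln m))$. Let $K=\lfloor m/2\rfloor$, and let $n$ be the largest multiple of $\lceil\ln K\rceil$ not exceeding $k/(8K_0)$. For a large enough constant in $\Lambda$, we have $n\ge k/(16K_0)$. Also, $K_0n\le K$ and there are $8n\le k$ atoms of mass at least $a$. Since $a\mu\ge ca\sqrt k\ge100\epsilon$, condition (2) holds and Lemma 3 gives $S\ge c\,dm/\epsilon^2$. ∎

## Appendix F. Proof of Theorem 3

The upper bound is uniform convergence. For the lower bound, we replace the Hadamard functions by moment matching. By [20, Lemma 1] and Bernstein's estimate for polynomial approximation of $|t|$, for each even $J$ there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $J$ moments, whose absolute means $e_0,e_1$ satisfy $\rho=e_1-e_0\ge c/J$.

Let $J$ be the least even integer above $\log_2(40d)$. Set $r=\lfloor\log_2m\rfloor$, $k=d-r\ge d/2$, and $B=9\epsilon/\rho$. The assumption on $\epsilon$ gives $B\le\min\{1/r,1/5\}$.

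*The problem.* Take $d$ points shattered by $\mathcal H$. Give $r$ of them mass $1/(2r)$ each and the other $k$ mass $1/(2k)$ each. Write $(u,u')$ for the values of $\phi$ on these two groups.

For each $v\in\{\pm1\}^r$, let $\eta_v$ equal $-v$ on the first group and $B\theta_v$ on the second, where $\theta_v\in[-1,1]^k$. Require $\mathbb E[\phi\eta_v]\ge-\frac12+\frac B2(e_1-\rho/4)$, that is,

$$
\frac{\operatorname{dist}(u,v)}r+\frac B{2k}\langle\theta_v,u'\rangle\ge\frac B2\Big(e_1-\frac\rho4\Big). \tag{4}
$$

In experiment $0$, all coordinates of all $\theta_v$ are drawn independently from $\nu_0$. In experiment $v^\star$, those of $\theta_{v^\star}$ are drawn from $\nu_1$ instead. By Hoeffding's inequality, in experiment $v^\star$,

$$
\|\theta_{v^\star}\|_1/k\ge e_1-\rho/4,\qquad\|\theta_v\|_1/k\le e_0+\rho/4\quad(v\ne v^\star),
$$

except with probability $me^{-k\rho^2/8}$. This is at most $1/20$ because $d\ge C\log^2m$.

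On this event, the hypothesis with $u=v^\star$ and $u'=\operatorname{sign}(\theta_{v^\star})$ is feasible, since $B\le1/r$. A classifier with $u=v\ne v^\star$ misses (4) by at least $B\rho/4>2\epsilon$. A successful learner therefore outputs $u=v^\star$ with probability at least $2/3-1/20$.

*The information bound.* Let $t=J/(4eB^2)\ge2J$ and $T_0=\lfloor kt/2\rfloor$. Among $T_0$ samples, each point of the second group appears at most $t/4$ times on average. It appears more than $t$ times with probability at most $(e/4)^t\le2^{-J}$.

Condition on the inputs, whose law is the same in all experiments. Labels at distinct points are then independent. At a point appearing $n\le t$ times, they have density

$$
\sum_{U\subseteq\{1,\dots,n\}}B^{|U|}\,\mathbb E\big[\theta^{|U|}\big]\prod_{l\in U}y^{(l)}
$$

with respect to uniform signs. By moment matching and orthogonality, the squared $L_2$ distance between the densities for $\nu_0$ and $\nu_1$ is at most

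$$
4\sum_{l>J}\binom nlB^{2l}\le4\sum_{l>J}\Big(\frac{enB^2}l\Big)^l\le4\sum_{l>J}4^{-l}.
$$

Their total variation is thus at most $2^{-J}$. Summing over the $k$ points and including the chance of a large count gives $\kappa\le2k\,2^{-J}\le1/20$. Lemma 2, with $M=2^r\ge m/2$, now yields

$$
T\ge\frac{M(T_0+1)}2\ge\frac{c\,mkJ\rho^2}{\epsilon^2}\ge\frac{c\,dm}{\epsilon^2\log d}.\qquad∎
$$
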